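# The Alloy-type Anderson Model at Complex Temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the free energy and the limiting distribution of zeros of $\operatorname{Tr}e^{\beta H}$, $\beta\in\mathbb C$, for the Anderson Hamiltonian $H$ on a cube in $\mathbb Z^d$ with $e^n$ sites. The potential is that of the alloy-type random energy model (REM), a finite mixture of normal laws, whose means we assume distinct. The hopping may be any positive sequence that is $o(n)$ and not exponentially small. This includes the normal potential at any fixed disorder. The phase diagram differs from that of the REM: Derrida's fluctuation phase, where zeros fill an area, disappears, and the zeros concentrate on finitely many lines and hyperbolas. For the normal potential at fixed disorder we also prove that the density of states is not entire, except possibly for a polar set of hopping values. For $d\ge2$ and small hopping outside a set of density zero, we express the width of its strip of analyticity through the connective constant of $\mathbb Z^d$.

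*Keywords:* Anderson model, random energy model, normal mixtures, partition function zeros, density of states, self-avoiding walk.

## 1. Introduction

The subject of this paper is the random entire function

$$S_n(\beta)=\operatorname{Tr}e^{\beta H_n},\qquad H_n=\kappa_n\Delta+\sqrt n\,Z,\qquad \beta=s+it\in\mathbb C .\tag{1}$$

Here $\Delta$ is the lattice Laplacian on a cube with $e^n$ sites, and the $Z(x)$ are i.i.d. with the mixture law

$$\sum_{j=1}^J p_j\,\mathcal N(\sqrt n\,a_j,\sigma_j^2).\tag{2}$$

If $\kappa_n=0$, then (1) is the partition function of Derrida's REM [6] for $J=1$, and of the alloy-type REM for $J=2$. For real $\beta$, Grabchak and Molchanov [9] found the free energy of the alloy, and Molchanov and Panov [14] obtained its limit laws, extending [3]. The motivation in [14] is the heuristic that, for a strong potential, the trace (1) is close to the sum with $\kappa_n=0$. That paper names the dependence between eigenvalues as the main obstacle to limit theorems for the trace. At real temperatures the analogy is supported by the stable limit laws of [2, 8] for the parabolic Anderson model.

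At complex temperatures the REM has a richer phase diagram. For standard normal $Z$ and $\kappa_n=0$, Derrida [7] predicted, and Kabluchko and Klimovsky [12] proved, that $n^{-1}\ln|S_n(\beta)|$ converges to

$$P_0(\beta)=\begin{cases}\sqrt2\,|s| & \text{in } B_2=\{2s^2>1,\ |s|+|t|>\sqrt2\},\\ \frac12+s^2 & \text{in } B_3=\{2s^2<1,\ s^2+t^2>1\},\\ 1+\frac12(s^2-t^2) & \text{in } B_1=\mathbb C\setminus\overline{B_2\cup B_3},\end{cases}\tag{3}$$

extended by continuity. In $B_3$ the fluctuations exceed the mean, and the zeros have a positive density per unit area. This phase is also used to describe the noise of spectral form factors [4].

We show that the Anderson model has a different diagram. For every hopping that is $o(n)$ and not exponentially small, $P_0$ is replaced by

$$P(\beta)=\max\{P_0(\beta),\,1\},\tag{4}$$

with convergence in $L^1_{\rm loc}(\mathbb C)$. The phase $B_3$ is erased entirely. For an alloy with distinct means the limit is $\max_j\{a_js+P(\sigma_j\beta)\}$. No localisation assumption is needed.

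The reason is that a particle sharing its time equally among $k$ sites sees a normal potential of variance $n/k$. It contributes about $e^{n\beta^2/2k}$ to the mean trace per site. When $\operatorname{Re}\beta^2<0$, large $k$ is favoured. The difficulty is that unboundedly many complex terms then compete, and their cancellation must be excluded.

A related effect concerns the density of states for the normal potential. Constantinescu, Fröhlich and Spencer [5] proved its analyticity at strong disorder or high energy by a random walk expansion, which we also use; see [1, 13] for related results. We prove that complex singularities exist for all hopping values outside a polar set. For $d\ge2$ and most small hopping values, we find their distance from the real axis. We know of no earlier result in this direction. The answer involves the connective constant, which also appears in Schenker's localisation bound [16].

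Section 2 sets up the model. Section 3 states the key result on the mean trace, and Section 4 contains the main theorems. The proofs are in Section 5. Appendix A lists the known results that we use.

## 2. Anderson parabolic problem at complex time

Let $d\ge1$, and let $Q_n\subset\mathbb Z^d$ be growing cubes, indexed by $n=\ln|Q_n|$. As in [14],

$$\Delta f(x)=\sum_{|x'-x|=1}f(x'),$$

with $f=0$ outside $Q_n$. Write $V=\sqrt n\,Z$. In (2) we assume that $p_j>0$, $\sigma_j>0$ and $a_1>\dots>a_J$. The hopping satisfies

$$\kappa_n>0,\qquad \kappa_n=o(n),\qquad \ln\kappa_n=o(n).\tag{5}$$

The choice $\kappa_n=1$ is the strong-potential scaling of [14]. The choice $\kappa_n=\kappa\sqrt n$ with standard normal $Z$ gives the usual Anderson Hamiltonian $\kappa\Delta+Z$ at time $\beta\sqrt n$.

Let $\omega=(x_0,\dots,x_m)$, with $x_m=x_0$ and $m\ge0$, be a closed nearest-neighbour walk in $Q_n$. Its length $m$ is even. Write $x\in\omega$ for the distinct sites it visits, and put $r_x=\#\{i:x_i=x\}$. Let $\sum^*_\omega$ denote $|Q_n|^{-1}\sum_\omega$. The walks of length $m$ have total weight at most $(2d)^m$.

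Let $\Sigma_m=\{\tau\in[0,1]^{m+1}:\sum_i\tau_i=1\}$, with uniform measure of mass $1/m!$, and put $\ell_x=\sum_{i:x_i=x}\tau_i$. For any i.i.d. potential whose moment generating function $M(w)=\mathbb Ee^{wV(x)}$ is entire, the Dyson series gives

$$\Phi_n(\beta):=\frac{\mathbb ES_n(\beta)}{|Q_n|}=\sum_\omega{}^{*}\,(\kappa_n\beta)^m\int_{\Sigma_m}\prod_{x\in\omega}M(\beta\ell_x)\,d\tau .\tag{6}$$

Any part of (6) in which the integrand is bounded by $C^{m+1}e^{n\psi}$ has modulus at most

$$C\exp\{2dC\kappa_n|\beta|+n\psi\}=e^{n\psi+o(n)}.\tag{7}$$

On the whole lattice $\mathbb Z^d$, we define $\Phi_n$ as the moment generating function of the averaged spectral measure at the origin. Then (6) holds with $\sum^*$ running over closed walks from the origin. Indeed, it holds for imaginary $\beta$, and its right side is entire.

## 3. The mean trace for a normal potential

Without hopping, a potential with law $\mathcal N(0,n)$ gives $\Phi_n(\beta)=e^{n\beta^2/2}$, which is exponentially small for $|t|>|s|$. The next statement says that hopping removes this smallness. For later use we allow a non-positive admixture.

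**Proposition 3.1.** *Fix $p\in(0,1]$. Let the $V(x)$ be i.i.d. with law $p\,\mathcal N(0,n)+(1-p)\nu_n$, where $\nu_n$ is a compactly supported probability measure on $(-\infty,0]$. Assume (5). Then, on $Q_n$ as well as on $\mathbb Z^d$,*

$$\frac1n\ln|\Phi_n(\beta)|\longrightarrow\frac12\max\{\operatorname{Re}\beta^2,\,0\}\qquad\text{in }L^1_{\rm loc}(\{s>0\}).$$

The proof is in Section 5.1.

## 4. Main results

We return to the mixture (2). With $P$ from (4), put

$$\mathcal P(\beta)=\max_{1\le j\le J}\{a_js+P(\sigma_j\beta)\}.$$

**Theorem 4.1 (Free energy).** *Let $d\ge1$, let the means $a_j$ be distinct, and assume (5). For every compact $\mathcal K\subset\mathbb C$,*

$$\int_{\mathcal K}\Big|\frac1n\ln|S_n(\beta)|-\mathcal P(\beta)\Big|\,ds\,dt\longrightarrow0\qquad\text{in probability}.$$

For standard normal $Z$ there are three zones.

- **Zone 1**, $|t|<|s|<\sqrt2-|t|$. The free energy is $1+(s^2-t^2)/2$, as in the REM.
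- **Zone 2**, the set $B_2$. The free energy is $\sqrt2|s|$, as in the REM.
- **Zone 3**, $|s|<\min\{|t|,1/\sqrt2\}$. The free energy is $1$, strictly larger than in the REM. This zone contains all of $B_3$ and reaches the origin.

**Theorem 4.2 (Distribution of zeros).** *Under the assumptions of Theorem 4.1, for every continuous $f$ with compact support,*

$$\frac1n\sum_{\beta:\,S_n(\beta)=0}f(\beta)\longrightarrow\frac1{2\pi}\int f\,d\Xi\qquad\text{in probability},$$

*where zeros are counted with multiplicity and $\Xi=(\partial_s^2+\partial_t^2)\mathcal P$. The measure $\Xi$ is carried by finitely many lines and hyperbolas. For standard normal $Z$, it has the following density with respect to length:*

$$\begin{cases}|\beta| & \text{on } |t|=|s|<1/\sqrt2,\\ \sqrt2\,|t| & \text{on } |s|+|t|=\sqrt2,\ |s|>1/\sqrt2,\\ \sqrt2 & \text{on } |s|=1/\sqrt2,\ |t|>1/\sqrt2.\end{cases}$$

The last theorem concerns the fixed operator $H=\kappa\Delta+\xi$ on $\mathbb Z^d$, where $\kappa>0$ and the $\xi(x)$ are i.i.d. standard normal. The Fourier transform of its density of states is

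$$F_\kappa(t)=\mathbb E\,e^{itH}(0,0).$$

Let $\gamma(\kappa)\in[0,\infty]$ be the half-width of the largest horizontal strip around $\mathbb R$ to which the density of states extends holomorphically. Without hopping, $F_0(t)=e^{-t^2/2}$ and $\gamma(0)=\infty$. Let $\mu_d$ be the connective constant of self-avoiding walks on $\mathbb Z^d$.

**Theorem 4.3 (Singularities of the density of states).** *We have $\gamma(\kappa)=-\limsup_{t\to\infty}t^{-1}\ln|F_\kappa(t)|$, and the following hold.*

*(i) For every $d\ge1$, $\gamma(\kappa)<\infty$ for all $\kappa$ outside a polar set, in particular for almost every $\kappa$. For $d\ge3$,*

$$\int_0^\infty\gamma(\kappa)\,d\kappa\le\frac\pi2\,(2d-\Delta)^{-1}(0,0).$$

*(ii) Let $d\ge2$ and $X(\kappa)=\sqrt{2\pi}\,\kappa\,e^{\gamma(\kappa)^2/2}$. Then $\liminf_{\kappa\to0}X(\kappa)\ge1/\mu_d$, and for every $\eta>0$*

$$\operatorname{Leb}\{\kappa\in(0,r):|X(\kappa)-1/\mu_d|>\eta\}=o(r),\qquad r\to0 .$$

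*(iii) For every $d\ge1$, every $\kappa>0$ and every $c>0$, the function $e^{ct^2}F_\kappa(t)$ is unbounded on $\mathbb R$.*

**Remark 4.4.** Theorems 4.1 and 4.2 cover the alloy of [14] for all $a\ne0$ and $\sigma>0$, with no exceptional hopping values. Components with equal means are not treated. We do not know whether the exceptional sets in Theorem 4.3(i) and (ii) can be removed.

## 5. Proofs

Write $L_n[f]=n^{-1}\ln|f|$. Error terms are locally uniform in $\beta$. The standard facts (F1)–(F6) are stated in Appendix A.

### 5.1. Proof of Proposition 3.1

**1. Expansion of the density of states.** Put $\varepsilon=\kappa_n/n$, $\delta=8d\varepsilon$ and $v=V(x)/n$. Let $\rho$ be the density of states measure of $H_n/n$, so that

$$\Phi_n(\beta)=\int e^{n\beta\lambda}\rho(d\lambda).$$

On $(0,\infty)$ the variable $v$ has density $\phi(\lambda)=p\sqrt{n/2\pi}\,e^{-n\lambda^2/2}$. For $\operatorname{Im}z>2d\varepsilon$, the Neumann series gives

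$$G(z):=\int\frac{\rho(d\lambda)}{z-\lambda}=\sum_\omega{}^{*}\,\varepsilon^m\prod_{x\in\omega}g_{r_x}(z),\qquad g_r(z)=\mathbb E(z-v)^{-r}.\tag{8}$$

Each $g_r$ extends continuously to

$$D=\{\operatorname{Im}z\ge2\delta\}\cup\{\operatorname{Im}z\ge0,\ \operatorname{Re}z\ge2\delta\},$$

and $|g_r|\le\delta^{-r}$ there. This is clear when $\operatorname{Im}z\ge2\delta$, and it is clear on all of $D$ for the contribution of $\nu_n$. The normal component contributes $p$ times

$$\frac{(-i)^r}{(r-1)!}\int_0^\infty\tau^{r-1}e^{i\tau z-\tau^2/2n}\,d\tau .$$

In the first quadrant, rotating the ray of integration by $\pi/6$ bounds this by $(2/\operatorname{Re}z)^r$. Hence (8) converges uniformly on $D$. By analytic continuation it represents $G$ there, so $\rho$ has the density $(\overline G-G)/2\pi i$ on $(2\delta,\infty)$.

Define polynomials $h_r$ by

$$\frac{\phi(z-\zeta)}{\phi(z)}=e^{nz\zeta-n\zeta^2/2}=\sum_{r\ge1}h_r(z)\zeta^{r-1}.$$

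Differentiating the identity $\overline{g_1}-g_1=2\pi i\phi$ on $(0,\infty)$ gives

$$\overline{g_r(\lambda)}=g_r(\lambda)+2\pi i\,\phi(\lambda)h_r(\lambda).\tag{9}$$

Cauchy's estimate on $|\zeta|=\delta$ gives $|h_r(z)|\le\Lambda(z)\delta^{-r}$, where $\Lambda(z)=\delta\,e^{n\delta|z|+n\delta^2/2}$. For $k\ge1$ put

$$b_k(z)=\sum_\omega{}^{*}\,\varepsilon^m\sum_{A\subset\omega,\ |A|=k}\ \prod_{x\in A}h_{r_x}(z)\prod_{x\in\omega\setminus A}g_{r_x}(z),\qquad\rho_k=(2\pi i)^{k-1}\phi^kb_k .\tag{10}$$

A walk of length $m$ has at most $2^{m+1}$ subsets $A$. On $D$, the walks of length $m$ therefore contribute to $b_k$ at most

$$(2d\varepsilon)^m\,2^{m+1}\delta^{-m-1}\Lambda^k=2^{1-m}\delta^{-1}\Lambda^k .\tag{11}$$

Thus $\rho_k$ is continuous on $D$ and holomorphic in its interior, and

$$|\rho_k|\le\delta^{-1}W^k,\qquad W:=2\pi|\phi|\Lambda .$$

Insert (9) in the series for $\overline G$ and expand the products. This shows that the density of states is

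$$\rho(\lambda)=\sum_{k\ge1}\rho_k(\lambda)\qquad\text{whenever }\lambda>2\delta\text{ and }W(\lambda)\le\tfrac12 .\tag{12}$$

So far $n$ and $\varepsilon$ were arbitrary positive numbers. Under (5) we have $\delta\to0$ and $\ln\delta=o(n)$, so

$$W(z)\le\exp\{-n\operatorname{Re}z^2/2+o(n)(1+|z|)\},\qquad \delta^{-1}=e^{o(n)}.\tag{13}$$

In particular, for fixed $\eta>0$ and large $n$, (12) holds on $[\eta,\infty)$.

**2. No cancellation within one term.** We claim that, for each fixed $k$,

$$\operatorname{Re}b_k(\lambda)\ge e^{-o(n)}\qquad\text{uniformly on compact subsets of }(0,\infty).\tag{14}$$

Let $\lambda\ge\eta>0$, $\theta=\eta^2/32$ and $r\le\theta n+1$. In terms of the probabilists' Hermite polynomials,

$$h_r(\lambda)=n^{(r-1)/2}\,\mathrm{He}_{r-1}(\sqrt n\lambda)/(r-1)!\,.$$

The zeros of $\mathrm{He}_{r-1}$ are at most $2\sqrt{r-1}<\sqrt n\lambda$. Hence $h_r(\lambda)>0$.

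Next, let $\Gamma$ be the ray from $\lambda/2$ in the direction $e^{-i\pi/6}$. A deformation of contour gives

$$g_r(\lambda)=\mathbb E\big[(\lambda-v)^{-r};\,v\le\lambda/2\big]+\int_\Gamma\frac{\phi(z)\,dz}{(\lambda-z)^r}.$$

The first term is real, and at least $\frac p2(2\lambda)^{-r}$ for large $n$. On $\Gamma$ we have $|\lambda-z|\ge\lambda/4$, and $\int_\Gamma|\phi||dz|\le e^{-n\lambda^2/8}$. The ratio of the second term to the first thus has modulus at most

$$\tfrac2p\,8^re^{-n\eta^2/8}=O(e^{-cn}),\qquad c>0.$$

So $\arg g_r(\lambda)=O(e^{-cn})$. Every term of $b_k$ with $m\le\theta n$ therefore has positive real part.

By (11), the terms with $m>\theta n$ sum to at most $2^{-\theta n}e^{o(n)}$ for bounded $\lambda$. Finally, every starting point admits a walk that makes $k-1$ steps along a coordinate axis and returns. With $A$ equal to its range, it contributes $\varepsilon^{2k-2}(n\lambda)^{k-1}=e^{o(n)}$. This proves (14).

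**3. Removal of the first terms.** Define the entire functions

$$\Phi_{n,k}(\beta)=\int_{\mathbb R+iy}e^{n\beta z}\rho_k(z)\,dz,\qquad R_{n,K}=\Phi_n-\sum_{1\le k<K}\Phi_{n,k}.$$

By Cauchy's theorem the integral does not depend on $y\ge2\delta$. Taking $y=t/k$ and using (13), we obtain

$$L_n[\Phi_{n,k}]\le\frac{\operatorname{Re}\beta^2}{2k}+o(1)\qquad\text{for }t>0.\tag{15}$$

Now let $s>0$ and $0<\eta<1$. Move the contour so that it runs horizontally from $-\infty+i\eta$ to $\eta+i\eta$, descends to $\eta$, and then follows $[\eta,\infty)$. The non-real parts are bounded using (13). The part of $\Phi_n$ coming from $\lambda\le\eta$ is at most $e^{ns\eta}$. Hence (12) gives

$$R_{n,K}(\beta)=\int_\eta^\infty e^{n\beta\lambda}\sum_{k\ge K}\rho_k(\lambda)\,d\lambda+O\big(e^{n\eta(2|\beta|+K)+o(n)}\big).\tag{16}$$

Since $\eta$ is arbitrary, (13) yields

$$L_n[R_{n,K}]\le\frac{s^2}{2K}+o(1)\qquad\text{for }s>0.\tag{17}$$

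For real $\beta=s>0$ this bound is attained. Take $\eta$ small in (16). By (14), the term $k=K$, integrated over $[s/2K,\,2s/K]$, has modulus at least $e^{ns^2/2K-o(n)}$. By (13), everything else has a strictly smaller exponent. Thus

$$L_n[R_{n,K}](s)\longrightarrow\frac{s^2}{2K},\qquad s>0.\tag{18}$$

**4. No cancellation between terms.** By (F1), (17) and (18), any subsequence has a further subsequence along which, for all $K\ge1$, the functions $L_n[R_{n,K}]$ converge in $L^1_{\rm loc}(\{s>0\})$ to subharmonic functions $u_K$. These satisfy $u_K(1)\ge1/2K$. Put $u=u_1$, the limit of $L_n[\Phi_n]$.

For $\operatorname{Re}w\ge0$ we have $|M(w)|\le\exp\{\frac n2\max(\operatorname{Re}w^2,0)\}$. By (7),

$$u\le\tfrac12\max\{\operatorname{Re}\beta^2,0\}.$$

Equality holds at $\beta=1$, so by the maximum principle it holds for $|t|<s$. By conjugation symmetry, it remains to show that $u=0$ in $T=\{t>s>0\}$.

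Suppose not. Then $u<0$ throughout $T$. By (F3), there are $c>0$ and a small disc $B$ centred at $1+i$ such that $u\le c\operatorname{Re}\beta^2$ in $B\cap T$. Choose $K\ge2$ with $1/2K<c$, and consider the subharmonic function

$$w=u_K-\frac{\operatorname{Re}\beta^2}{2K}.$$

By (15) and the definition of $R_{n,K}$, in the open first quadrant

$$u_K\le\max\Big\{u,\ \max_{k<K}\frac{\operatorname{Re}\beta^2}{2k}\Big\}.$$

This holds almost everywhere, hence everywhere, because both sides are subharmonic. Since $\operatorname{Re}\beta^2<0$ in $T$, it follows that $w<0$ in $B\cap T$. It also follows that $w\le0$ on the diagonal $t=s$.

By (17), $w\le t^2/2K$ in the whole half-plane. Therefore (F4) gives $w\le0$ in the sector $T'=\{0<t<s\}$. So $w\le0$ in the connected open set $T'\cup B$, and $w$ is not identically zero there. Consequently $w<0$ in $T'$.

Apply (F3) again, now at $\beta=1$. Near this point, $w\le-c't$ for $t>0$, with some $c'>0$, while $w\le t^2/2K$ for $t\le0$. The mean of $w$ over a small circle centred at $1$ is then negative. This contradicts $w(1)\ge0$. ∎

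### 5.2. Proof of Theorem 4.1

**1. Truncation and the mean.** Write $V(x)=na_{j(x)}+\sqrt n\,\sigma_{j(x)}\xi(x)$, with independent types $j(x)$ and standard normal $\xi(x)$. The event $\max_{Q_n}|\xi|\le\sqrt{2n}$ has probability tending to one. We condition on it throughout this proof. The potential remains i.i.d., with

$$M(w)=c_n\sum_jp_je^{na_jw}\,\mathsf m(\sigma_jw),\qquad \mathsf m(w)=\int_{-\sqrt{2n}}^{\sqrt{2n}}e^{w\sqrt ny-y^2/2}\frac{dy}{\sqrt{2\pi}},\qquad c_n\to1.$$

We have

$$\Big|\mathsf m(w)-\mathbf 1_{\{|\operatorname{Re}w|<\sqrt2\}}\,e^{nw^2/2}\Big|\le e^{n(\sqrt2|\operatorname{Re}w|-1)}.\tag{19}$$

To see this, bound by absolute values the two omitted tails if $|\operatorname{Re}w|<\sqrt2$, and the integral itself otherwise.

By (3) and (4), $P(\beta)$ is the largest of $1$, $\sqrt2|s|$ and $1+\operatorname{Re}\beta^2/2$, the last being admitted only for $|s|<\sqrt2$. Put $\psi=\mathcal P-1$. For large $n$, (19) gives $|M(w)|\le3e^{n\psi(w)}$ for all $w$.

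The continuous function $\ell\mapsto(P(\ell\beta)-1)/\ell$ is piecewise equal to $0$, to $\sqrt2|s|-1/\ell$, or to $\ell\operatorname{Re}\beta^2/2\ge0$. It is therefore non-decreasing. Hence

$$\ell\mapsto\psi(\ell\beta)/\ell\quad\text{is non-decreasing on }(0,\infty).\tag{20}$$

In particular $\sum_x\psi(\ell_x\beta)\le\psi(\beta)$, and (7) gives

$$L_n[\Phi_n]\le\psi+o(1).\tag{21}$$

**2. Fluctuations.** We have $\partial S_n/\partial V(x)=\beta\,e^{\beta H_n}(x,x)$ and $|e^{\beta H_n}(x,x)|^2\le e^{2sH_n}(x,x)$. The last quantity is monotone in $V(x)$, because its Dyson series has non-negative terms. Also $|V(x)|\le Cn$. The Efron–Stein inequality and (21) now give

$$\mathbb E|S_n(\beta)-\mathbb ES_n(\beta)|^2\le Cn^2|\beta|^2\,\mathbb ES_n(2s)\le e^{n\mathcal P(2s)+o(n)}.$$

Apply the sub-mean value inequality on small discs, and then Markov's inequality. On events of probability tending to one we obtain, locally uniformly,

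$$L_n[S_n-\mathbb ES_n]\le\tfrac12\mathcal P(2s)+o(1).\tag{22}$$

On these events we may also assume that

$$\frac{\max V}{n}\to\lambda_*:=\max_j(a_j+\sqrt2\sigma_j),\qquad\frac{\min V}{n}\to\min_j(a_j-\sqrt2\sigma_j).$$

It suffices to prove convergence for every deterministic sequence of potentials with these properties.

The quantity $\frac12P(2s)$ is either less than $1$ or equal to $\sqrt2|s|$. Therefore $\frac12\mathcal P(2s)\le\mathcal P(\beta)$ everywhere, and

$$\tfrac12\mathcal P(2s)<\mathcal P(\beta)\qquad\text{if }s>0\text{ and }\mathcal P(\beta)>\lambda_*s.\tag{23}$$

By (21) and (22), $L_n[S_n]\le\mathcal P+o(1)$. For real $s>0$ we also have $S_n(s)\ge e^{s\max V}$. By (F1), the sequence $L_n[S_n]$ is precompact in $L^1_{\rm loc}(\mathbb C)$. Each subharmonic limit point $u$ satisfies

$$u\le\mathcal P,\qquad u(s)\ge\lambda_*s\quad(s>0).$$

We must show that $u=\mathcal P$ almost everywhere. Multiplication by the parity of a site transforms $\Delta$ into $-\Delta$, so the case $s<0$ follows from the case $s>0$ on replacing $V$ by $-V$. For $s>0$, the function $\mathcal P$ is the largest of

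$$\lambda_*s,\qquad 1+a_1s,\qquad 1+\psi_j(\beta)\ \ \text{for those }j\text{ with }\sigma_js<\sqrt2,\tag{24}$$

where $\psi_j(\beta)=a_js+\frac12\sigma_j^2\operatorname{Re}\beta^2$. These are distinct harmonic polynomials. Off finitely many curves, one of them is strictly largest in a neighbourhood of the given point. We treat the three possibilities in turn.

**3. The frozen zone.** The function $\mathcal P(\beta)-\lambda_*s$ is non-negative and vanishes for $s\ge\sqrt2/\min_j\sigma_j$. It is non-increasing in $s>0$, because $\partial_sP\le\sqrt2$. The interior of its zero set is thus connected and contains large real points. At those points $u=\lambda_*s$. By the maximum principle, $u=\lambda_*s$ in the whole interior.

In the remaining zones, (22) and (23) reduce the problem to showing that $L_n[\Phi_n]\to\psi$ locally in measure.

**4. The one-site zones.** Suppose that $1+\psi_j$ is strictly largest near $\beta_0=s_0+it_0$. Then $\psi_j(\beta_0)>a_1s_0$, and so $\operatorname{Re}\beta_0^2>0$. In a small connected neighbourhood $\mathcal U$ of the vertical segment from $\beta_0$ to $s_0$,

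$$a_js+\sigma_j^2\operatorname{Re}\beta^2-a_1s\ge c>0.$$

Fix a small $\eta\in(0,\frac12)$. Let $\Psi_n$ be the part of (6) in which some site $x$ has $\ell_x>1-\eta$, with the factor $M$ at that site replaced by

$$M_j(w)=c_np_j\exp\{n(a_jw+\sigma_j^2w^2/2)\}.$$

Write $\ell_x=1-\alpha$. By (20), the exponent of the integrand is at most

$$\psi_j((1-\alpha)\beta)+\psi(\alpha\beta)=\psi_j(\beta)-\alpha\big(a_js+\sigma_j^2\operatorname{Re}\beta^2-a_1s\big)+O(\alpha^2).$$

For small $\eta$, this is at most $\psi_j(\beta)$ in $\mathcal U$. Hence $L_n[\Psi_n]\le\psi_j+o(1)$ there. At $\beta=s_0$ all terms are positive, and the term $m=0$ equals $M_j(s_0)$. By (F2), $L_n[\Psi_n]\to\psi_j$ in $L^1_{\rm loc}(\mathcal U)$.

It remains to bound $\Phi_n-\Psi_n$ near $\beta_0$. We take $\eta$ so small that $1+\psi_j$ is strictly largest near the segment $[(1-\eta)\beta_0,\beta_0]$. By (20), the terms with all $\ell_x\le1-\eta$ have exponent at most

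$$\frac{\psi((1-\eta)\beta)}{1-\eta}=\psi_j(\beta)-\tfrac12\eta\sigma_j^2\operatorname{Re}\beta^2<\psi_j(\beta).$$

The other terms contain a factor $M(w)-M_j(w)$ with $w$ near that segment. By (19), this factor is $O(e^{n(\psi(w)-c')})$ for some $c'>0$. So (7) shows that $\Phi_n-\Psi_n$ has exponent strictly below $\psi_j$, and $L_n[\Phi_n]\to\psi_j$ in measure near $\beta_0$.

**5. The new zone.** The set where $1+a_1s$ is strictly largest is

$$\mathcal V=\big\{0<s<\min\{|t|,\ (\lambda_*-a_1)^{-1}\}\big\}.$$

It has two components, and both reach the origin. Replacing $H_n$ by $(H_n-na_1)/\sigma_1$, we may assume that $a_1=0$ and $\sigma_1=1$.

Consider a second potential $\widehat V$, in which type $1$ is not truncated and the other types are conditioned on $|\xi|\le\eta\sqrt n$. Choose $\eta>0$ so small that $a_j+\eta\sigma_j<0$ for $j\ge2$. Then Proposition 3.1 applies to its mean trace $\widehat\Phi_n$.

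The variables $V(x)$ and $\widehat V(x)$ can be coupled to differ with exponentially small probability. By the Cauchy–Schwarz inequality, for $|w|\le1$,

$$|M(w)-\widehat M(w)|\le Ce^{-cn+Cn|w|},\qquad|M(w)|+|\widehat M(w)|\le Ce^{Cn|w|}.$$

Replace the factors in (6) one at a time and use (7). This gives $|\Phi_n-\widehat\Phi_n|\le e^{-cn/2}$ in a fixed disc around the origin, for large $n$.

By Proposition 3.1, $L_n[\Phi_n]\to0$ in measure in the part of $\mathcal V$ inside that disc. By (21) and (F2), the convergence extends to all of $\mathcal V$. ∎

### 5.3. Proof of Theorem 4.2

For smooth $f$ with compact support,

$$\frac1n\sum_{S_n(\beta)=0}f(\beta)=\frac1{2\pi}\int L_n[S_n]\,(\partial_s^2+\partial_t^2)f\,ds\,dt .$$

Theorem 4.1 gives the limit. The measures are positive, so the convergence extends to continuous $f$.

The difference of two functions in (24) is a non-zero linear combination of $1$, $s$ and $s^2-t^2$. The same is true for $s<0$. Thus $\mathcal P$ is harmonic off finitely many lines and hyperbolas. On these curves the density of $\Xi$ is the modulus of the jump of $\nabla\mathcal P$. For standard normal $Z$ and $s>0$, the gradients in Zones 1, 2 and 3 are $(s,-t)$, $(\sqrt2,0)$ and $(0,0)$. This gives the stated densities. ∎

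### 5.4. Proof of Theorem 4.3

**1. Strip width and decay rate.** If $F_\kappa(t)=O(e^{-y|t|})$ with $y>0$, Fourier inversion extends the density $\rho$ to $|\operatorname{Im}z|<y$.

Conversely, suppose that $\rho$ extends to this strip. Use Step 1 of Section 5.1 with $n=p=1$ and $\varepsilon=\kappa$. For $0\le\operatorname{Im}z<y$ and large $\operatorname{Re}z$, the series $\sum_k\rho_k(z)$ converges uniformly and is $O(e^{-(\operatorname{Re}z)^2/3})$. By (12) it agrees with $\rho$ on the real boundary, hence in this half-strip. Since $\rho$ is even and real, the same bound holds as $\operatorname{Re}z\to-\infty$. Shifting the contour gives $F_\kappa(t)=O(e^{-y't})$ as $t\to\infty$, for every $y'<y$. This proves the formula for $\gamma$.

**2. Complex hopping.** By (6), for $t>0$,

$$F_\kappa(t)=\sum_{m\text{ even}}(i\kappa)^mA_m(t),\qquad A_m(t)=\sum_{\omega\text{ of length }m}t^m\int_{\Sigma_m}e^{-t^2\sum_x\ell_x^2/2}\,d\tau\ge0 .$$

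This is entire in $\kappa$. The functions $u_t(\kappa)=t^{-1}\ln|F_\kappa(t)|$ are subharmonic. They satisfy $u_t\le2d|\operatorname{Im}\kappa|$, since $\|e^{it(\kappa\Delta+\xi)}\|\le e^{2dt|\operatorname{Im}\kappa|}$.

Put $u=\limsup_{t\to\infty}u_t$, so that $u(\pm\kappa)=-\gamma(\kappa)$ for $\kappa>0$. All terms of the series are non-negative for imaginary $\kappa$, so

$$u(\kappa)\le u(i|\kappa|).\tag{25}$$

**3. Proof of (i).** Take the walk of length $m=2\lceil t\rceil$ that goes out along an axis and returns. It has $\sum_x\ell_x^2\le2\sum_i\tau_i^2$, and the average of $\sum_i\tau_i^2$ over $\Sigma_m$ is $2/(m+2)$. For $t\ge1$, Jensen's inequality gives

$$A_m(t)\ge\frac{t^m}{m!}\,e^{-2t^2/(m+2)}\ge e^{-Ct}.$$

So $u_t(i)\ge-C$. By (F5), applied along integer $t$, we have $u>-\infty$ outside a polar set.

Now let $d\ge3$ and $K>0$. Consider the random walk with generator $K(\Delta-2d)$. Let $q_t$ be its return probability and $T_x$ its occupation times up to time $t$. With $\mathbf E_t$ denoting expectation for the bridge of duration $t$,

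$$F_{iK}(t)=e^{2dKt}\,q_t\,\mathbf E_t\exp\Big\{-\frac12\sum_xT_x^2\Big\}.$$

Since $q_t\sim ct^{-d/2}$, dominated convergence gives

$$\frac12\mathbf E_t\sum_xT_x^2=\int_0^t(t-\tau)\frac{q_\tau q_{t-\tau}}{q_t}\,d\tau=t\int_0^{t/2}\frac{q_\tau q_{t-\tau}}{q_t}\,d\tau\sim\frac{t\,\mathsf g}{K},$$

where $\mathsf g=(2d-\Delta)^{-1}(0,0)$. By Jensen's inequality, $u(iK)\ge2dK-\mathsf g/K$.

In the upper half-plane, the non-positive subharmonic function $u_t-2d\operatorname{Im}\kappa$ is at most the Poisson integral of its boundary values. Evaluate this at $iK$ and use Fatou's lemma. We obtain

$$\frac2\pi\int_0^\infty\frac{K\,\gamma(\kappa)}{\kappa^2+K^2}\,d\kappa\le2dK-u(iK)\le\frac{\mathsf g}K .$$

Multiply by $K$ and let $K\to\infty$.

**4. Small imaginary hopping.** Let $d\ge2$. We show that

$$u(iK)=-\Big(2\ln\frac1{\sqrt{2\pi}\,\mu_dK}+o(1)\Big)^{1/2},\qquad K\downarrow0.\tag{26}$$

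The contribution of a walk $\omega$ to $A_m(t)$ is the convolution, over $x\in\omega$, of the functions $f_{r_x}$, where

$$f_r(\tau)=\frac{\tau^{r-1}}{(r-1)!}\,e^{-\tau^2/2}\,\mathbf 1_{\{\tau>0\}}.$$

Fix $\alpha>0$, and for small $K$ define $y>0$ by $\sqrt{2\pi}\,Ke^{y^2/2}=\alpha$.

Suppose first that $\alpha>1/\mu_d$. We have $K\int e^{y\tau}f_1(\tau)\,d\tau\to\alpha$. By (F6), self-avoiding polygons alone make $\int_0^\infty e^{yt}F_{iK}(t)\,dt$ diverge for small $K$. Hence $u(iK)\ge-y$.

Suppose next that $\alpha<\alpha'<1/\mu_d$. We have

$$e^{y\tau}f_r(\tau)\le K^{-(r-1)/2}\,e^{(y+\sqrt K)\tau-\tau^2/2}.$$

For small $K$, the last exponential has both its supremum and its integral bounded by $\alpha'/K$. If $N(\omega)$ is the number of distinct sites of $\omega$, it follows that

$$e^{yt}F_{iK}(t)\le K^{-1}\sum_\omega(\alpha')^{N(\omega)}\,(\sqrt K)^{\,m+1-N(\omega)}.$$

Exactly $m+1-N(\omega)$ steps land on a previously visited site. Deleting these steps cuts $\omega$ into self-avoiding pieces. Let $\chi<\infty$ be the generating function of self-avoiding walks at $\alpha'$. The last sum is at most

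$$\alpha'\chi\sum_{k\ge0}(2d\sqrt K\chi)^k,$$

which is finite for small $K$. Hence $u(iK)\le-y$. Letting $\alpha\to1/\mu_d$ from both sides proves (26).

**5. Proof of (ii).** The lower bound on $X(\kappa)$ follows from (25) and (26). For the second assertion, put

$$Y=\Big(2\ln\frac1{\sqrt{2\pi}\,\mu_dr}\Big)^{1/2},\qquad w_r(\zeta)=Y\big(u(r\zeta)+Y\big)-\ln|\zeta| .$$

Fix $R>1$. Let $\varpi$ be harmonic measure at $i$ for the half-annulus $\{R^{-1}<|\zeta|<R,\ \operatorname{Im}\zeta>0\}$.

By (25) and (26), as $r\to0$ we have $w_r\le o(1)$ uniformly on the closed half-annulus, and $w_r(i)\to0$. Subharmonicity of $u_t$ and Fatou's lemma give $w_r(i)\le\int w_r\,d\varpi$. Hence $\int|w_r|\,d\varpi\to0$.

The measure $\varpi$ has positive density on $(R^{-1},R)$, and $R$ is arbitrary. So $w_r\to0$ in Lebesgue measure on $(0,1)$. Thus, in measure,

$$\tfrac12\gamma(r\zeta)^2=\tfrac12Y^2-\ln\zeta+o(1).$$

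This says that $X(r\zeta)\to1/\mu_d$ in measure, as required.

**6. Proof of (iii).** Let $\Phi(w)=\int e^{w\lambda}\rho(d\lambda)$. By (7), $\Phi$ has order at most $2$, and $|\Phi(w)|\le e^{2d\kappa|w|}$ on the ray $\arg w=\pi/4$.

Suppose that $e^{ct^2}F_\kappa(t)$ is bounded. Then $\Phi(w)\,e^{-cw^2-3d\kappa w}$ is bounded on the rays $\arg w=\pi/4$ and $\arg w=\pi/2$. By (F4), it is bounded between them. Hence

$$n^{-1}\ln|\Phi(\sqrt n\beta)|\le c\operatorname{Re}\beta^2+o(1)\qquad\text{for }t>s>0.$$

This contradicts Proposition 3.1 on $\mathbb Z^d$ with $p=1$ and $\kappa_n=\kappa\sqrt n$. ∎

## Appendix A. Previous research

For comparison with Section 4, we recall the result of Kabluchko and Klimovsky [12]. For $\kappa_n=0$ and standard normal $Z$, the quantity $n^{-1}\ln|S_n(\beta)|$ converges in probability to $P_0(\beta)$. The zero counting measure, divided by $n$, converges to $(2\pi)^{-1}(\partial_s^2+\partial_t^2)P_0$. Our proofs do not use this result, but the passage between free energy and zeros in Section 5.3 is the standard one, also used there.

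The proofs rely on the following classical facts. For (F1) see [11, Theorem 4.1.9], and for background on (F3)–(F5) see [15].

**(F1) Compactness.** Let $u_n$ be subharmonic in a domain and locally uniformly bounded above. Every subsequence has a further subsequence that either tends to $-\infty$ locally uniformly, or converges in $L^1_{\rm loc}$ to a subharmonic function $u$. In the second case, $\limsup u_n\le u$ at every point along that subsequence.

**(F2) Harmonic majorants.** Suppose, in addition, that $u_n\le U+o(1)$ locally uniformly, with $U$ harmonic. If $u_n\to U$ at one point, or in measure on one disc, then $u_n\to U$ in $L^1_{\rm loc}$. This follows from (F1) and the maximum principle.

**(F3) Hopf's lemma.** Let $u<0$ be subharmonic in an open sector, and let $\beta_0$ be a boundary point other than the vertex. Then, for some $c>0$, $u$ is at most $-c$ times the distance to the boundary in a neighbourhood of $\beta_0$.

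**(F4) Phragmén–Lindelöf principle.** Let $u$ be subharmonic in a sector of opening $\pi/4$, with $u\le C(1+|\beta|^2)$. If $\limsup u\le0$ at every finite boundary point, then $u\le0$.

**(F5) Brelot–Cartan theorem.** Let $u_n$ be subharmonic in a domain and locally uniformly bounded above. If $\limsup u_n>-\infty$ at one point, then this holds outside a polar set. A polar subset of $\mathbb R$ has Lebesgue measure zero.

**(F6) Hammersley's theorem [10].** For $d\ge2$, the number of self-avoiding polygons of even length $m$ through the origin is $\mu_d^{\,m+o(m)}$, where $\mu_d$ is the exponential growth rate of the number of self-avoiding walks.
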